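# EVERY CONTINUOUS STRICT INDEX FOR STRINGS OVER A PATH-CONNECTED TASK SPACE IS OF KADANE–SIMON TYPE

Claude

*Autonomous unpublished manuscript*

Kadane and Simon solved a class of constrained sequential problems defined by functional equations. This paper proves converses to their theory, for an arbitrary real cost and tasks drawn from a path-connected space. Suppose the effect of interchanging two adjacent strings of tasks always has the sign of the difference of a continuous index. Then that index ranks strings as a solution of the Kadane–Simon equations does. Suppose instead that the cost is continuous, and that the ranking of two orderings of the same tasks does not depend on what precedes or follows them. Then the cost is ordinally either a Kadane–Simon cost or a sum over pairs of tasks. A continuous cost with both properties is ordinally a Kadane–Simon cost. No additivity, recursion or smoothness is assumed. Both properties must preserve strict inequalities, so bottleneck costs are not covered.

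*Key words and phrases.* Search theory, sequencing, index rule, adjacent sequence interchange, functional equations, ordered groups.

## 1. Two properties of solvable sequential problems.

Boxes are opened one after another until an object is found. Opening box $k$ costs $c_k$ and succeeds with probability $p_k$. The expected cost of the order $(1,\dots,n)$ is

$$\sum_j c_j\Big(1-\sum_{i<j}p_i\Big)\qquad\text{or}\qquad \sum_j c_j\prod_{i<j}(1-p_i),$$

according as the successes are disjoint or independent. Kadane and Simon (1977) placed both problems in one class and characterized its optimal strategies under a partial ordering constraint. Their argument rests on two properties of the cost that make sense for any sequential problem. We ask which problems have them.

Let $X$ be a nonempty topological space whose points are called *tasks*. A task is the list of data of one box or job, such as $(p_k,c_k)$. A *strategy* is a finite sequence of tasks, in which a repeated entry stands for distinct boxes with the same data. Concatenation is written as a product, and $\Lambda$ is the empty strategy.

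A *cost* is any real function $F$ of strategies. A function of strategies is *continuous* if it is continuous on every $X^n$. Two costs are *equivalent* if they rank the rearrangements of each strategy in the same way, ties included. Equivalent costs have the same optimal strategies under every constraint.

The first property is that one number per string decides every interchange. A real function $\varphi$ of nonempty strategies is a *strict index* for $F$ if

$$\operatorname{sgn}[F(uabv)-F(ubav)]=\operatorname{sgn}[\varphi(b)-\varphi(a)]\tag{1.1}$$

for all nonempty $a,b$ and all $u,v$. Thus the string of higher index should go first. An index for strings, and not only for single tasks, is what allows an algorithm to join tasks into blocks and treat each block as a task.

The second property is a principle of optimality. The cost is *context independent* if

$$\operatorname{sgn}[F(usv)-F(utv)]=\operatorname{sgn}[F(s)-F(t)]\tag{1.2}$$

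for all $u,v$ whenever $t$ is a rearrangement of $s$.

These are the strong adjacent sequence interchange property and the strong series network decomposition property of Monma and Sidney (1987). They, or weaker forms of them, underlie the methods of Smith (1956), Garey (1973), Sidney (1975), Lawler (1978), Monma and Sidney (1979), Ibaraki and Kameda (1984), and Sidney and Steiner (1986). The axioms mention no formula, and so appear to admit many more costs than the familiar ones. For continuous problems on a path-connected task space, we show that together they admit only those of Kadane and Simon.

## 2. The Kadane–Simon class and three converses.

A *system* consists of a real number $m$ and continuous functions $f,G$ on $X$ with $q=1+mG>0$. These functions, and a cost $K$, are extended to strategies by the equations of Kadane and Simon:

$$\begin{aligned}
f(ab)&=f(a)+q(a)f(b),\\
G(ab)&=G(a)+q(a)G(b),\\
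K(ab)&=K(a)+K(b)+G(a)f(b).
\end{aligned}\tag{2.1}$$

Then $q(ab)=q(a)q(b)$. The values of $K$ on single tasks contribute a sum that does not depend on the order, so we take them to be zero. The two search problems have $m=0$ and $m=-1$, and rescaling $G$ reduces every $m$ to one of these values.

Write $[a,b]=f(a)G(b)-f(b)G(a)$. Lemma 2 of Kadane and Simon (1977) is the identity

$$K(uabv)-K(ubav)=-q(u)[a,b].\tag{2.2}$$

Any two rearrangements are connected by interchanges of adjacent tasks. Hence (2.2) determines all differences of $K$ between rearrangements, and it shows that $K$ is context independent. If $G>0$, then $f/G$ is a strict index for $K$.

Another context independent cost is the *pairwise cost*

$$\sum_{i<j}\omega(x_i,x_j)$$

of the strategy $x_1\cdots x_n$, where $\omega$ is a continuous antisymmetric function on $X\times X$.

**THEOREM 1.** *Let $X$ be connected. A continuous cost is context independent if and only if it is equivalent to the cost $K$ of a system or to a pairwise cost.*

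**THEOREM 2.** *Let $X$ be path-connected, and let $\varphi$ be a strict index for $F$. Suppose at least one of $F$ and $\varphi$ is continuous. Then there is a system such that, for all nonempty strategies $a,b$,*

$$\operatorname{sgn}[\varphi(a)-\varphi(b)]=\operatorname{sgn}\,[f(a)G(b)-f(b)G(a)].\tag{2.3}$$

**THEOREM 3.** *Let $X$ be connected. A continuous, context independent cost with a strict index is equivalent to the cost $K$ of a system.*

Theorem 2 is the main result. It does not assume context independence. If the function $G$ in it has no zero, we may take $G>0$, replacing $(m,f,G)$ by $(-m,-f,-G)$ if necessary. Then $\varphi$ is a strictly increasing function of $f/G$. The determinant is needed because $G$ may change sign. For example, any system with $f>0$ has the strict index $-G/f$.

The proofs use three classical results.

**(O)** *Ore's theorem* (Clifford and Preston (1961), Section 1.10). A cancellative monoid $M$ in which $Ma\cap Mb\neq\varnothing$ for all $a,b$ embeds in a group whose elements all have the form $t^{-1}s$, with $s,t\in M$.

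**(H)** *Hölder's theorem* (Fuchs (1963), Chapter IV). A totally ordered group with no convex subgroup other than $\{1\}$ and itself is order-isomorphic to a subgroup of $(\mathbb R,+)$. Every order-preserving automorphism of a subgroup of $\mathbb R$ is multiplication by a positive number.

In the order topology, a nontrivial convex subgroup is open, and hence also closed. The embedding in (H) is continuous, since a subgroup of $\mathbb R$ is discrete or dense.

**(S)** *Solodov's theorem* (Solodov (1991); see Kovačević (1999), and Carnevale (2022), Theorem 1.3, for this form). Let $\Gamma$ be a group of increasing homeomorphisms of $\mathbb R$ with no common fixed point. Suppose each element other than the identity fixes at most one point. Then there are a continuous nondecreasing surjection $h:\mathbb R\to\mathbb R$ and a homomorphism $\theta$ from $\Gamma$ to the affine group such that $h\circ g=\theta(g)\circ h$ for all $g\in\Gamma$.

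We also use a symmetry. Let $\bar s$ be $s$ read backwards. The *reversed problem* has cost $-F(\bar s)$ and index $\varphi(\bar s)$, and it inherits (1.1) and (1.2). Given a system, the functions $f(\bar s)/q(s)$ and $G(\bar s)/q(s)$ form a system with parameter $-m$. Its bracket is $[\bar a,\bar b]/q(ab)$, and by (2.2) its cost is equivalent to $-K(\bar s)$. The reverse of a pairwise cost is pairwise. So each theorem may be proved for the reversed problem instead.

## 3. Context independent costs.

In this section $X$ is connected, and $F$ is continuous and satisfies (1.2). Write $s\sim t$ if $s,t$ are rearrangements of each other and $F(s)=F(t)$. By (1.2), the classes form a cancellative monoid $M$ under concatenation.

**LEMMA 1.** *After reversing the problem if necessary, $Ma\cap Mb\ne\varnothing$ for all $a,b$.*

PROOF. Call a pair $(s,t)$ of rearrangements *dominant in front* if $F(sz)>F(tz')$ for every pair $(z,z')$ of rearrangements. Call it *dominant behind* if $F(zs)>F(z't)$ for every such pair. If $(s,t)$ were dominant in front and $(s',t')$ dominant behind, then

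$$F(st')>F(ts')>F(st').$$

So one kind does not occur. Reversal exchanges the two kinds, and we may suppose that no pair is dominant behind.

Let $s,t$ be $ab,ba$, named so that $F(s)\ge F(t)$. There are a strategy $z\in X^n$ and a permutation $\pi$ of its positions with $F(zs)\le F((\pi z)t)$. The function $z\mapsto F(zs)-F((\pi z)t)$ is continuous on the connected space $X^n$. By (1.2) it is nonnegative when all entries of $z$ are equal. Hence it vanishes somewhere. There $zs\sim(\pi z)t$, and one side ends in $a$ and the other in $b$. □

Let $\Gamma$ be the group given by (O). Counting the occurrences of each task defines a homomorphism from $\Gamma$ to a free abelian group. Its kernel $N$ consists of the elements $t^{-1}s$ with $s,t$ rearrangements of each other.

**LEMMA 2.** *Declare $t^{-1}s>1$ when $F(s)>F(t)$. This makes $N$ a totally ordered group, and the order is invariant under conjugation by $\Gamma$.*

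PROOF. Suppose $t^{-1}s=t'^{-1}s'$. Choose $z,z'$ with $zt\sim z't'$. Then $zs\sim z's'$, so by (1.2) the two representations give the same sign. Clearly every element other than $1$ is positive or has a positive inverse, but not both.

Let $t^{-1}s$ and $t'^{-1}s'$ be positive, and choose $zs\sim z't'$. Their product is $(zt)^{-1}(z's')$. It is positive because

$$F(z's')>F(z't')=F(zs)>F(zt).$$

Finally, $v^{-1}(t^{-1}s)v=(tv)^{-1}(sv)$ has the sign of $t^{-1}s$ for every $v\in M$, and $M$ generates $\Gamma$. □

**LEMMA 3.** *There are a real function $\Delta$ of pairs of rearrangements and a continuous, positive, multiplicative function $q$ of strategies such that*

$$\begin{aligned}
\operatorname{sgn}\Delta(s,t)&=\operatorname{sgn}[F(s)-F(t)],\\
\Delta(r,s)+\Delta(s,t)&=\Delta(r,t),\\
\Delta(usv,utv)&=q(u)\Delta(s,t).
\end{aligned}\tag{3.1}$$

*The function $\omega(x,y)=\Delta(xy,yx)$ is continuous on $X\times X$.*

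PROOF. If $N$ is trivial, take $\Delta=0$ and $q=1$. Otherwise fix a permutation $\pi$ of $n$ positions, and define $e:X^n\to N$ by $e(z)=z(\pi z)^{-1}$. By Lemma 2,

$$e(z)>t^{-1}s\iff F(tz)>F(s\,\pi z),$$

and similarly for $<$. So $e$ is continuous in the order topology. It equals $1$ when all entries of $z$ are equal.

Since $X^n$ is connected, every nontrivial convex subgroup $H$ of $N$ contains the range of $e$. Thus $H$ contains $st^{-1}$ for every pair of rearrangements. Applying this to $tHt^{-1}$ gives $t^{-1}s\in H$. Hence $H=N$.

By (H) there is a continuous order embedding $D:N\to\mathbb R$. Conjugation by $g\in\Gamma$ multiplies $D$ by a positive number $q(g)$, and $q$ is multiplicative. Put $\Delta(s,t)=D(st^{-1})$. Then (3.1) holds. Continuity of the maps $e$ gives continuity of $\omega$, and of $q(x)=\Delta(xs,xt)/\Delta(s,t)$, where $(s,t)$ is a fixed pair with $\Delta(s,t)\neq0$. □

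PROOF OF THEOREM 1. Sufficiency was noted in Section 2. For necessity, (3.1) gives $\Delta(uxyv,uyxv)=q(u)\omega(x,y)$ for tasks $x,y$. If $q\equiv1$, it follows that $\Delta$ is half the difference of the pairwise costs defined by $\omega$.

Otherwise take a task $c$ with $q(c)\ne1$. Compute $\Delta(xyc,cyx)$ first through $yxc$ and $ycx$, and then through $xcy$ and $cxy$:

$$\omega(x,y)+q(y)\omega(x,c)+\omega(y,c)=q(x)\omega(y,c)+\omega(x,c)+q(c)\omega(x,y).$$

Put $m=-1$, $G=1-q$ and $f(x)=-\omega(x,c)/G(c)$. The identity becomes $\omega(x,y)=-[x,y]$. By (2.2), $\Delta(s,t)=K(s)-K(t)$ for all rearrangements. □

## 4. Strict indices.

We now prove Theorem 2 through a series of lemmas. The space $X$ is path-connected and (1.1) holds. A constant index is represented by $f=0$, so suppose $\varphi$ is not constant. The strategies $d,d',u,v$ may be empty. Others are nonempty unless we say otherwise.

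The plan is to let each strategy act on the line of index values. Either this action is trivial, which leads to $m=0$, or it is affine in a suitable coordinate, which leads to $m=-1$.

**LEMMA 4.**

(a) *$\varphi(ab)$ lies strictly between $\varphi(a)$ and $\varphi(b)$ if these differ, and equals them otherwise.*

(b) *For any $r,s,t$, possibly empty, with $rt$ and $st$ nonempty,*
$$\operatorname{sgn}[\varphi(rt)-\varphi(st)]=\operatorname{sgn}[\varphi(tr)-\varphi(ts)].$$

(c) *If $\varphi(a)=\varphi(b)$, then $\varphi(uabv)=\varphi(ubav)$.*

PROOF. (a) Passing from $aab$ to $aba$ interchanges $a$ with $b$, and also interchanges $a$ with $ab$. So $\varphi(ab)-\varphi(a)$ has the sign of $\varphi(b)-\varphi(a)$. Passing from $abb$ to $bab$ shows the same for $\varphi(b)-\varphi(ab)$.

(b) Passing from $trtst$ to $tstrt$ interchanges $rt$ with $st$, and also interchanges $tr$ with $ts$.

(c) With $s=uabv$ and $t=ubav$, we have $F(st)=F(tt)=F(ts)$. □

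We may assume that $\varphi$ is continuous and bounded. Indeed, if $F$ is continuous, (1.1) makes $\varphi$ continuous into its range with the order topology. That range is the union of the connected sets $\varphi(X^n)$, each containing $\varphi(X)$. Being connected and separable, it is order-isomorphic to a real interval. From now on $F$ is used only through (1.1). By Lemma 4(a), the range of $\varphi$ is the interval $I=\varphi(X)$.

**LEMMA 5.** *Let*
$$s_1=\operatorname{sgn}[\varphi(dw')-\varphi(dw)],\qquad s_2=\operatorname{sgn}[\varphi(d'w)-\varphi(dw)].$$
*If $s_1s_2\ge0$, then $\operatorname{sgn}[\varphi(d'w')-\varphi(dw)]=\operatorname{sgn}(s_1+s_2)$.*

PROOF. Consider

$$W_0=wd'w'dwd,\qquad W_1=wd'wdw'd,\qquad W_2=wdwd'w'd.$$

The step from $W_0$ to $W_1$ interchanges $w'd$ with $wd$. The step from $W_1$ to $W_2$ interchanges $wd'$ with $wd$. By (1.1) and Lemma 4(b), these steps change $F$ by amounts of signs $s_1$ and $s_2$. But $W_2$ also comes directly from $W_0$ by interchanging $d'w'$ with $dw$. So $F(W_2)-F(W_0)$ has the sign of $\varphi(d'w')-\varphi(dw)$. □

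For $w$ possibly empty, let $\mathcal W_w$ be the set of nonempty strategies ending in $w$, and let $L_w=\varphi(\mathcal W_w)$. Thus $L_\Lambda=I$. Any two members of $\mathcal W_w$ have powers of a common length. Taking powers does not change the index, and these powers are joined by a path in $\mathcal W_w$. So $L_w$ is an interval, and each compact subinterval is covered by the indices along a path. By compactness of the path we obtain the following.

**(P)** A subset of $L_w$ is relatively closed, or relatively open, if its preimage in $\mathcal W_w$ is so in each length. A function on $L_w$ is continuous if its composition with $\varphi$ is.

**LEMMA 6.** *Let $w$ be possibly empty, and let $Z$ be relatively closed in $L_w$. Suppose that, for $A,B\in\mathcal W_w$ with $\varphi(A)\in Z$,*
$$\varphi(AABB)\in Z\iff\varphi(B)\in Z.$$
*Then $Z$ has at most one point, or $Z=L_w$.*

PROOF. By Lemma 4(a), between any two points of $Z$ lies a third. Since $Z$ is closed, it is an interval. Suppose it has an interior point $\varphi(A)$. Given $B\in\mathcal W_w$, take a path $B_t$ in $\mathcal W_w$ from a power of $A$ to a power of $B$.

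The set of $t$ with $\varphi(B_t)\in Z$ is closed and contains $0$. For such $t$, the value $\varphi(AAB_tB_t)$ is interior to $Z$, and it stays in $Z$ when $t$ changes slightly. By hypothesis, the set is therefore open as well. Hence $\varphi(B)\in Z$. □

For $\lambda\in L_w$, choose $d$ with $\varphi(dw)=\lambda$ and put

$$\sigma_{w,w'}(\lambda)=\operatorname{sgn}[\varphi(dw')-\lambda].\tag{4.1}$$

Lemma 5 with $s_2=0$ shows that the choice of $d$ does not matter.

**LEMMA 7.** *The function $\sigma_{w,w'}$ has a zero between any two points at which it has opposite signs. If it has two zeros, it vanishes on all of $L_w$.*

PROOF. Write $\sigma=\sigma_{w,w'}$. By (P), the sets where $\sigma>0$ and $\sigma<0$ are relatively open. This proves the first claim and shows that the zero set is closed.

Let $A=dw$ and $B=d'w$, with $\sigma(\varphi(A))=0$. Put $C=AABB$, and obtain $C'$ from $C$ by replacing the final $w$ with $w'$. By (1.1),

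$$\sigma(\varphi(C))=\operatorname{sgn}[F(CC')-F(C'C)].$$

We can pass from $CC'$ to $C'C$ by moving $w'$ to the left in four steps:

$$\begin{aligned}
(d'w)(d'w')&\to(d'w')(d'w),\\
(wd')(w'd')&\to(w'd')(wd'),\\
(dw)(dw')&\to(dw')(dw),\\
(wd)(w'd)&\to(w'd)(wd).
\end{aligned}$$

By (1.1) and Lemma 4(b), each of the first two steps lowers $F$ by an amount of sign $\sigma(\varphi(B))$. The last two leave $F$ unchanged. Thus $\sigma(\varphi(C))=\sigma(\varphi(B))$, and Lemma 6 applies to the zero set. □

Let $R_w$ be the interval of values $\varphi(wd)$. By Lemma 4(b), the rule

$$T_w\,\varphi(dw)=\varphi(wd)$$

defines an increasing bijection $T_w:L_w\to R_w$. It is continuous because its domain and range are intervals. Moreover,

$$L_{ab}=T_b^{-1}(L_a\cap R_b),\qquad R_{ab}=T_a(L_a\cap R_b),\qquad T_{ab}=T_aT_b\ \text{ on }L_{ab}.\tag{4.2}$$

To see this, note that $T_b$ sends $\varphi(dab)$ to $\varphi(bda)\in L_a\cap R_b$, which $T_a$ sends to $\varphi(abd)$. Conversely, if $\mu=\varphi(bd)=\varphi(d'a)$, then $\mu=\varphi(bdd'a)$, so $T_b^{-1}\mu=\varphi(dd'ab)$.

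The next lemma supplies a common domain for all the maps $T_w$.

**LEMMA 8.** *After reversing the problem if necessary, there is a nonempty open interval $J$ with $J\subset L_w$ and $T_w(J)\subset J$ for every $w$.*

PROOF. Call $w$ *inner* if $\varphi(w)$ is interior to $I$. Put

$$\nu(w)=\min(\inf L_w,\inf R_w).$$

We first show that $\nu(ww)=\nu(w)$ for inner $w$. Since $L_{ww}\subset L_w$ and $R_{ww}\subset R_w$, we have $\nu(ww)\ge\nu(w)$. If $\inf L_w\le\inf R_w$, then $L_w\cap R_w$ contains the nonempty interval $(\inf R_w,\varphi(w)]$. So (4.2) gives $\inf L_{ww}=\inf L_w$. In the other case (4.2) gives $\inf R_{ww}=\inf R_w$ in the same way.

Next we show that $\nu$ is locally constant on the inner strategies of each length. Fix an inner $w$, and choose $a,b$ with $\varphi(a)<\varphi(w)<\varphi(b)$. Consider pairs $(y,z)$ of strategies satisfying

$$\begin{aligned}
\varphi(ay)<\varphi(az)<\varphi(bz)<\varphi(by),\\
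\varphi(ya)<\varphi(za)<\varphi(zb)<\varphi(yb).
\end{aligned}\tag{4.3}$$

By the first line and Lemma 7, the only zero of $\sigma_{z,y}$ lies between $\varphi(az)$ and $\varphi(bz)$, and $\sigma_{z,y}$ is negative below it. Hence $\varphi(dy)<\varphi(dz)$ whenever $\varphi(dz)\le\varphi(az)$, and so $\inf L_y\le\inf L_z$. The same argument in the reversed problem gives $\inf R_y\le\inf R_z$. Thus (4.3) implies $\nu(y)\le\nu(z)$.

By Lemma 4(a), (4.3) holds for $(w,ww)$. For $w'$ near $w$, it therefore holds for both $(w,w'w')$ and $(w',ww)$. This gives

$$\nu(w)\le\nu(w'w')=\nu(w')\le\nu(ww)=\nu(w),$$

as required.

Now let $p$ be an inner task. Every strategy $apb$ is inner. Moving all entries of $a$ and $b$ along paths to $p$ shows that $\nu(apb)=\nu(p\cdots p)\le\varphi(p)$. Since $L_{apb}\subset L_b$ and $R_{apb}\subset R_a$,

$$\min(\inf L_b,\inf R_a)\le\varphi(p)\qquad\text{for all }a,b.$$

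Put $\ell^-=\sup_w\inf L_w$ and $\ell^+=\inf_w\sup L_w$, and define $r^-,r^+$ likewise from the $R_w$. As $p$ was arbitrary, $\min(\ell^-,r^-)\le\inf I$. Applying this to $(-F,-\varphi)$ gives $\max(\ell^+,r^+)\ge\sup I$. Also $\varphi(ab)\in R_a\cap L_b$ for all $a,b$, so $\ell^-\le r^+$ and $r^-\le\ell^+$.

If both $\ell^+\le\ell^-$ and $r^+\le r^-$, these four numbers would be equal, forcing $\sup I\le\inf I$. So, after reversal if necessary, $\ell^-<\ell^+$. Let $J=(\ell^-,\ell^+)$, the interior of $\bigcap_wL_w$. For all $a,b$ we have $J\subset L_{ab}$, and hence $T_b(J)\subset L_a$ by (4.2). Since $T_b(J)$ is an open interval, it lies in $J$. □

For $\lambda\in J$, definition (4.1) and Lemma 4(b) give

$$\sigma_{uw,uw'}(\lambda)=\sigma_{w,w'}(\lambda),\qquad \sigma_{wa,w'a}(\lambda)=\sigma_{w,w'}(T_a\lambda).\tag{4.4}$$

Call $\lambda$ *stationary* if $T_w\lambda=\lambda$ for every $w$.

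**LEMMA 9.** *Fix $\lambda\in J$.*

(a) *The relation $\sigma_{w,w'}(\lambda)\ge0$ is a total preorder $w\preceq w'$, which is strict exactly when $\sigma_{w,w'}(\lambda)>0$. The ordered set $\Omega_\lambda$ of its classes is connected and has no end points. The map from strategies to their classes is continuous.*

(b) *The map $w\mapsto T_w\lambda$ is continuous and induces a continuous map $\tau$ on $\Omega_\lambda$. Either $\lambda$ is stationary or $\tau$ is strictly monotone.*

PROOF. (a) Choose $d$ with $\varphi(dw)=\lambda$. Lemma 5, with $d'$ chosen so that $\varphi(d'w')=\lambda$, gives $\sigma_{w',w}(\lambda)=-\sigma_{w,w'}(\lambda)$. With $d'$ chosen so that $\varphi(d'w'')=\lambda$, it shows that $w''\preceq w\preceq w'$ implies $w''\preceq w'$. The strategies strictly above and below $w$ are those with $\varphi(dw')>\lambda$ and $\varphi(dw')<\lambda$. So the class map is continuous in the order topology.

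Let $c$ be a task of index $\lambda$, and let $o$ be its class. Then $\sigma_{c,w}(\lambda)=\operatorname{sgn}[\varphi(w)-\lambda]$. Appending $c$ to a strategy does not change its class. Thus any two classes have representatives of equal length, and so are joined by the image of a path of strategies. Consequently $\Omega_\lambda$ is connected and its closed intervals are compact. As in (P), a map on $\Omega_\lambda$ is continuous if its composition with the class map is. Appending a task of index above or below $\lambda$ raises or lowers the class, so there are no end points.

(b) If $\varphi(dw)=\varphi(dw')=\lambda$, then $T_w\lambda=\varphi(wd)=\varphi(w'd)=T_{w'}\lambda$. So $\tau$ is well defined, and $\tau(o)=\lambda$.

For continuity at $w$, choose $d,d'$ with $\varphi(dw)<\lambda<\varphi(d'w)$, both values close to $\lambda$. For $w'$ near $w$ these inequalities persist, so

$$\varphi(w'd)<T_{w'}\lambda<\varphi(w'd').$$

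Both bounds are close to $T_w\lambda$, by continuity of $\varphi$ and $T_w$.

By (4.4), prefixing a strategy $a$ induces a strictly increasing continuous map $\xi\mapsto a\xi$ of $\Omega_\lambda$. It carries open intervals onto open intervals, and $\tau(a\xi)=T_a\tau(\xi)$. It therefore carries local maxima of $\tau$ to local maxima, and local minima to local minima. Every class can be carried to $o$ by a suitable prefix, and $o$ can be carried to every class.

If $\tau$ is not injective, it has a local extremum, say a maximum. Then every point is a local maximum. Each set $\{\tau\le t\}$ is thus open and closed, so $\tau$ is constant and $\lambda$ is stationary. If $\tau$ is injective, it is strictly monotone, since $\Omega_\lambda$ is connected. □

For a system, write $V(w)=(f(w),G(w))$. Say that the system *fits* $\varphi$ if the following three conditions hold.

(i) $V(w)\neq0$ for every nonempty $w$.

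(ii) Strategies of equal index have their vectors on the same ray from the origin.

(iii) The vectors do not all lie on one line through the origin.

**LEMMA 10.** *If $J$ has two stationary points, then a system with $m=0$ fits $\varphi$.*

PROOF. Let $\lambda$ be stationary. By (4.4), concatenation on either side preserves the strict order of $\Omega_\lambda$. So $\Omega_\lambda$ is a cancellative semigroup. The right identity $o$ is then an identity, and every element has a left inverse. Thus $\Omega_\lambda$ is a connected ordered group. By (H) there is a continuous real function $f_\lambda$ of strategies, additive under concatenation, with

$$\sigma_{w,w'}(\lambda)=\operatorname{sgn}[f_\lambda(w')-f_\lambda(w)],\qquad \operatorname{sgn}f_\lambda(w)=\operatorname{sgn}[\varphi(w)-\lambda].$$

If $w'$ is a rearrangement of $w$, then $\sigma_{w,w'}$ vanishes at both stationary points. By Lemma 7 it vanishes at $\varphi(w)$, which means that $\varphi(w')=\varphi(w)$. Hence every $T_w$ is the identity, and $f_\lambda$ is defined for every $\lambda\in J$.

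Any two of the $f_\lambda$ are linearly independent, because their zero sets are nonempty and disjoint. Suppose three of them, at $\lambda_1<\lambda_2<\lambda_3$, were independent. They would be independent on some finite set of tasks, and some integer combination of these tasks would give them the signs $+,-,+$. Write that combination as the difference of the task counts of two nonempty strategies $w'$ and $w$. Then $\sigma_{w,w'}$ takes the signs $+,-,+$, contrary to Lemma 7.

So the $f_\lambda$ span a space of dimension two, and any two of them form a basis. Let $(f,G)$ be a basis, and let $m=0$. Conditions (i) and (iii) hold.

For (ii), suppose $\varphi(a)=\varphi(b)$, and take distinct $\lambda,\mu\in J$ strictly on the same side of this value. The ratios $f_\lambda(a)/f_\lambda(b)$ and $f_\mu(a)/f_\mu(b)$ are positive. If they differed, choose positive integers $i,j$ with $i/j$ strictly between them. Then $\sigma_{a^j,b^i}$ would have opposite signs at $\lambda$ and $\mu$, and a further zero at $\varphi(a)$. This contradicts Lemma 7. So the ratios agree, which proves (ii). □

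**LEMMA 11.** *If $J$ has at most one stationary point, then a system with $m=-1$ fits $\varphi$.*

PROOF. If there is a stationary point, every $T_w$ preserves the two parts into which it divides $J$. Replace $J$ by one of them. Now Lemma 9 gives, for $\lambda\in J$,

$$T_w\lambda=T_{w'}\lambda\iff\sigma_{w,w'}(\lambda)=0,\tag{4.5}$$

$$\operatorname{sgn}(T_w\lambda-\lambda)=\varepsilon(\lambda)\operatorname{sgn}[\varphi(w)-\lambda],\tag{4.6}$$

where $\varepsilon(\lambda)=\pm1$ does not depend on $w$.

Let $S$ be the semigroup of the maps $T_w:J\to J$. By (4.5) and Lemma 7, two members of $S$ that agree at two points are equal. Since the maps are also injective, $S$ is cancellative. It does not contain the identity, by (4.6).

By Lemma 4(c) and (4.5), $T_a$ and $T_b$ commute when $\varphi(a)=\varphi(b)$. For arbitrary $a,b$, choose $d,d'$ with $\varphi(da)=\varphi(d'b)$. Then $T_{d'b}T_{da}=T_{da}T_{d'b}$ is a common left multiple of $T_a$ and $T_b$. So (O), applied to $S$ with the identity adjoined, gives a group $\Gamma=S^{-1}S$.

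We extend the action to $\Gamma$. Take a copy $s^{-1}J$ of $J$ for each $s\in S\cup\{1\}$, and identify $s^{-1}\lambda$ with $(ts)^{-1}(t\lambda)$ for $t\in S$. Each copy is then an open subinterval of the copies attached to its left multiples, and any two copies lie in a third. Their union $\hat J$ is a connected ordered set without end points. The group $\Gamma$ acts on it by increasing bijections: if $gs^{-1}=r^{-1}t$, then $g(s^{-1}\lambda)=r^{-1}(t\lambda)$. This action has three properties.

First, an element $g$ with two fixed points is the identity. Both points lie in some $s^{-1}J$. Writing $sgs^{-1}=r^{-1}t$ with $r,t\in S$, we see that $r$ and $t$ agree at two points of $J$. Hence $r=t$.

Second, the action is transitive. For $\lambda\in J$, the set $S\lambda=\tau(\Omega_\lambda)$ is an open interval containing $\lambda$. Every orbit meets $J$, so every orbit is open. Since $\hat J$ is connected, there is only one.

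Third, $\hat J$ is order-isomorphic to $\mathbb R$. Take a task $c$ with index $\lambda\in J$. Then $T_c$ fixes $\lambda$ and no other point of $\hat J$. For $\mu>\lambda$, the set $\{T_c^n\mu:n\in\mathbb Z\}$ is unbounded above, since a supremum would be a second fixed point. The same argument applies below $\lambda$. So countably many copies of $J$ cover $\hat J$, which is therefore separable.

Apply (S) to obtain $h$ and $\theta$. If $h$ were constant on an open interval, transitivity would make it locally constant everywhere, and hence constant. So $h$ is strictly increasing. Write

$$\theta(T_w)(y)=f(w)+q(w)y,\qquad G(w)=1-q(w),$$

where $q(w)>0$. Since $T_{ab}=T_aT_b$, the functions $f,G$ satisfy (2.1) with $m=-1$. They are continuous, because $h(T_w\lambda)=f(w)+q(w)h(\lambda)$ is continuous in $w$ for each $\lambda\in J$. Equation (4.6) becomes

$$\operatorname{sgn}[f(w)-G(w)h(\lambda)]=\varepsilon(\lambda)\operatorname{sgn}[\varphi(w)-\lambda]\qquad(\lambda\in J).\tag{4.7}$$

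This gives (i) and (iii). If $\varphi(a)=\varphi(b)$, the affine maps $\theta(T_a)$ and $\theta(T_b)$ commute, which means that $[a,b]=0$. So $V(a)$ and $V(b)$ are proportional. By (4.7) with $\lambda\ne\varphi(a)$, the factor is positive. This is (ii). □

PROOF OF THEOREM 2. By Lemmas 10 and 11, some system fits $\varphi$. Define $\delta$ on $I$ by

$$\delta(\varphi(w))=V(w)/\|V(w)\|.$$

It is well defined by (i) and (ii), and continuous by (P).

Fix a line through the origin, and let $Z$ be the closed set of $\lambda\in I$ for which $\delta(\lambda)$ lies on it. By (2.1),

$$V(AABB)=(1+q(A))V(A)+q(A)^2(1+q(B))V(B).$$

So $Z$ satisfies the hypothesis of Lemma 6 with $w=\Lambda$. By (iii), $Z\neq I$. Hence $Z$ has at most one point.

It follows that $\det(\delta(\lambda),\delta(\mu))$ has no zero on the connected set $\{(\lambda,\mu)\in I^2:\lambda>\mu\}$. Its sign there is constant. Replacing $f$ by $-f$ if necessary makes the sign positive, and (2.3) follows. □

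## 5. Costs with both properties, and the role of the hypotheses.

PROOF OF THEOREM 3. By Theorem 1, we need only consider a pairwise cost. Extend $\omega$ to an alternating bilinear form on the real vector space with basis $X$, and identify a strategy with its vector of task counts. Then (1.1) says that

$$\operatorname{sgn}\omega(a,b)=\operatorname{sgn}[\varphi(b)-\varphi(a)].$$

If $\omega=0$, take $f=0$. Otherwise fix tasks $y,z$ with $\omega(y,z)\ne0$. We claim that, for all tasks $x,x'$,

$$\omega(x,x')\omega(y,z)=\omega(x,y)\omega(x',z)-\omega(x,z)\omega(x',y).\tag{5.1}$$

The difference of the two sides is a Pfaffian. If it is nonzero, the four tasks are distinct and $\omega$ is nondegenerate on their span. Let $P_1$ be their sum. The vectors of the span that are $\omega$-orthogonal to $P_1$ form a space of dimension three, on which $\omega$ cannot vanish. Choose small $e,e'$ in it with $\omega(e,e')>0$. Then choose a still smaller $k$ in the span with $\omega(P_1,k)>0$.

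The vectors $P_1$, $P_2=P_1+e+k$ and $P_3=P_1+e'-k$ have positive coordinates, and

$$\omega(P_1,P_2)>0,\qquad\omega(P_2,P_3)>0,\qquad\omega(P_3,P_1)>0.$$

After rational approximation and scaling, they are the count vectors of three strategies. The indices of these strategies increase strictly around a cycle, which is impossible. This proves (5.1).

Put $m=0$, $G(x)=\omega(x,y)$ and $f(x)=\omega(x,z)/\omega(y,z)$. Then $\omega(x,x')=-[x,x']$. By (2.2), the pairwise cost is equivalent to $K$. □

Under Theorem 3, $F$ and $K$ have the same optimal strategies for every constraint. Under Theorem 2 alone, they agree on the direction of every interchange of adjacent strings. Any algorithm that consults the cost only by comparing indices of strings then acts identically on both. The first example shows that equivalence cannot be concluded from an index alone.

EXAMPLE 1. Let $X=\mathbb R$. The cost $\sum_jjx_j$ has the arithmetic mean as a strict index. It gives the same value to $s=(0,1,5,4)$ and $t=(1,0,4,5)$. No two adjacent substrings of $s$ have equal means. So (1.1) survives the addition of a sufficiently small continuous bump supported near $s$ in $\mathbb R^4$. The resulting cost has $F(s)>F(t)$ but $F(xs)=F(xt)$ for every task $x$. It is not context independent, and so is not equivalent to the cost of any system.

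The second example shows that connectedness cannot be dropped from Theorems 1 and 3.

EXAMPLE 2. Let $X=\{0,1\}$. Rank rearrangements by $\sum_jjx_j$, and break ties lexicographically. This ranking is context independent. It also has a strict index, because $ab$ precedes $ba$ lexicographically exactly when $aaa\cdots$ precedes $bbb\cdots$.

Put $\alpha=01$ and $\beta=10$. For every $u$,

$$F(\alpha u\beta\beta)<F(\beta u\alpha\alpha),\qquad F(\alpha\alpha u\beta)>F(\beta\beta u\alpha).$$

If $F$ were equivalent to the cost of a system, these inequalities and (2.2) would bound $q(u)$ away from $0$ and $\infty$. Since $q$ is multiplicative, this forces $q\equiv1$. But such a system ties $\alpha\beta$ with $\beta\alpha$, as does every pairwise cost, whereas $F$ does not.

Strictness is also a real restriction. Bottleneck costs, such as the two-machine makespan of Johnson (1954), satisfy only the weak forms of (1.1) and (1.2), since a long task elsewhere in the strategy can hide the gain from an interchange. They are not classified here.

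## 6. Conclusion.

The closest earlier characterizations begin from a given form of cost. Kadane (1978) analyzes the functional conditions defining the class of Rau (1971), from which the equations (2.1) were drawn. Rothkopf and Smith (1984) treat sums of delay costs and show that a priority index for single tasks requires the costs to be linear or exponential. They ask less of the index than (1.1) does, and much more of the cost. Monma and Sidney (1987) give axioms, including (1.1) and (1.2), that are sufficient for modular decomposition. Theorem 3 identifies the continuous costs on connected task spaces that satisfy these two axioms. Theorem 2 identifies the index from the first axiom alone when the space is path-connected.

Theorem 1 is related to the derivations of discounting by Koopmans (1960) and Epstein (1983). Those works compare arbitrary streams of outcomes, or lotteries over them. Here only the finitely many rearrangements of one list are ever compared, and pairwise costs appear as a second possibility. The use of Hölder's theorem to obtain a numerical scale is standard in measurement theory (Krantz, Luce, Suppes and Tversky (1971)). Kubo, Makino and Sakamoto (2024) order compositions of affine maps by the polar angle of the vector $(f,1-q)$, which is the geometry that appears in (2.3).

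The equations of Kadane and Simon were introduced to treat two search problems together. Within the hypotheses above, every strict index for strings comes from them. It remains open whether the weak interchange property has a comparable classification that includes the bottleneck costs.
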